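\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\M}{\mathcal M}
\newcommand{\Nc}{N_{\rm cmp}}
\newcommand{\Nv}{N_{\rm val}}
\newcommand{\Rc}{\widetilde N_{\rm cmp}}
\newcommand{\Rv}{\widetilde N_{\rm val}}

\title{The price of a sign defect:\\
lower bounds for comparisons, exact values and noisy signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function of $n$ variables has sign defect $\theta<1$ if a partial derivative
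has the correct sign whenever the error in its coordinate exceeds $\theta$ times
the largest coordinate error. Overlapping box splitting localises the minimiser
in $[-1,1]^n$ to accuracy $\eps$ in about
$K=\log(1/\eps)/\log(2/(1+\theta))$ steps of $n$ comparisons each. The known
lower bound, $n\log_2(1/\eps)$, does not depend on $\theta$. We prove that the
deterministic minimax number of comparisons, and also of exact function values,
is $(1+o(1))nK$ when $K\to\infty$ and $(1-\theta)n/\log^2n\to\infty$.
For large $n$ and $\eps\le1/4$, randomised algorithms need
$\Omega(n\min\{(1-\theta)^{-1},n/\log^2n\}\log(1/\eps))$ comparisons, and as many
exact values if $\theta\ge1/2$. This is tight up to a constant when the first term
gives the minimum, and up to a factor $O(\log^2n)$ whenever $\eps\le1-\theta$.
The hard functions are $C^\infty$ but need not be convex. For noisy sign vectors,
with fixed noise level and fixed $\theta>0$, we prove the lower bound
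$\Omega(\log n\cdot\log(1/\eps))$ even on smooth convex functions, whereas
$O(\log n+\log(1/\eps))$ queries suffice at $\theta=0$.

\medskip\noindent
\textbf{Keywords} Sign defect; box localisation; comparison oracle; value oracle;
minimax complexity; majority voting
\end{abstract}

\section{Introduction}

A method may have to pay for information that it never needed, because it could
not tell in advance which part would matter. We study this effect in the
localisation problem of Anikin, Gornov, Zarodnyuk and Gasnikov~\cite{AGZG}.
A target $z$ lies in $B=[-1,1]^n$, and a differentiable function $f$ satisfies
\begin{equation}\label{eq:defect}
 |x_i-z_i|>\theta\|x-z\|_\infty
 \quad\Longrightarrow\quad \partial_if(x)(x_i-z_i)>0
 \qquad(x\in B)
\end{equation}
for a known defect $0\le\theta<1$. Then $z$ is the unique minimiser of $f$ on $B$
\cite[Sect.~3]{AGZG}. Their overlapping splitting rule reads one sign per
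coordinate and shrinks a cube around $z$ by the factor $\beta$. It reaches accuracy
$\eps$ after $\lceil K\rceil$ steps, where
\begin{equation}\label{eq:K}
 \beta=\frac{1+\theta}2,\qquad K=\frac{\log(1/\eps)}{\log(1/\beta)} .
\end{equation}
Without derivatives, the signs cost about $nK$ comparisons. For $\theta$ near $1$
this looks wasteful. The answer contains only $n\log_2(1/\eps)$ bits, and at each
step~\eqref{eq:defect} vouches only for the coordinates with nearly maximal error.
We ask whether \emph{any} algorithm can avoid paying for the remaining signs.

\subsection{One useful sign among $n$}
Let $\theta=0.8$. Suppose that $z_p=0.9$ for one unknown index $p$, and that
$|z_i|\le0.5$ for $i\ne p$. Take any $\sigma\in\{-1,1\}^n$ with $\sigma_p=1$, and put
\[
 \tau=0.2\,\sigma,\qquad h(x)=\|x-\tau\|_2^2 .
\]
On the half-space $x_p\le0$ we have $\|x-z\|_\infty\ge0.9$, while
$\|\tau-z\|_\infty=0.7<0.9\,\theta$. Hence $h$ satisfies~\eqref{eq:defect} there,
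although it is centred at $\tau$ and not at $z$. At the origin all its partial
derivatives have modulus $0.4$. One of their signs describes the target, the other
$n-1$ are arbitrary, and nothing in $h$ singles out $p$.

A random guess leaves this half-space with probability $1/2$. If about $\log n$
hidden coordinates must all move correctly, guessing no longer works, and the
algorithm has to learn a large part of $\sigma$. Our hard functions impose this
task repeatedly. Each completion reduces the error by a fraction of order
$1-\theta$, and the arbitrary signs are then replaced by new ones.

\subsection{Results and their scope}
Our main result is that, for $\eps\le1/2$, every deterministic algorithm needs at least
\[
 \Bigl(1-\frac{15\log n}{\sqrt{(1-\theta)n}}\Bigr)nK
\]
comparisons or exact real values (Theorem~\ref{th:det}). Box splitting with
one-sided probes uses at most $n(K+1)$ comparisons or $(n+1)(K+1)$ values.
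It is therefore optimal, including the leading constant, when $K\to\infty$ and
$(1-\theta)n/\log^2n\to\infty$. The competing algorithms may query anywhere,
keep any number of regions and return to discarded ones. In this range, and for
these two oracles, this answers the question in~\cite[Sect.~8]{AGZG} of whether
the factor $(1-\theta)^{-1}$ belongs to the problem or only to the method.

Randomisation does not change the order when $n$ is large, $\eps\le1/4$ and
$(1-\theta)^{-1}\le n/\log^2n$; for values we also need $\theta$ bounded away from
zero (Theorem~\ref{th:rand}). For larger defects and $\eps\le1-\theta$, the
complexity saturates at $n^2\log(1/\eps)$, up to a factor $O(\log^2n)$
(Corollary~\ref{cor:all}). So some condition on the dimension is necessary in the
main result.

The same construction applies to noisy sign vectors. Majority voting multiplies
the number of steps by a factor of at least order $\log n$. At $\theta=0$, noisy binary
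search turns this factor into an additive term. For every fixed $\theta>0$ and
fixed noise level, the factor is unavoidable (Theorem~\ref{th:noise}).

All hard functions are $C^\infty$. Those for noisy signs are convex; those for
values and comparisons need not be. As in~\eqref{eq:defect}, no bound on a
condition number is imposed, and accuracy means distance to the target.

\subsection{Relation to existing bounds}
The closest result is the counting bound of~\cite[Sect.~5.2]{AGZG}: already on
spherical quadratics, success probability $2/3$ requires
\begin{equation}\label{eq:old}
 n\log_2(1/\eps)-\log_2(3/2)
\end{equation}
comparisons. We know of no stronger published comparison bound for the
class~\eqref{eq:defect}. Counting outputs cannot detect $\theta$, and it does not
apply to real-valued answers.

For exact values of Lipschitz convex functions, nearly quadratic lower bounds are
due to Kerger~\cite{Kerger} and, for randomised algorithms, to Zhang et
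al.~\cite{Zhang}. Dorn et al.~\cite{Dorn} treat smooth convex functions. They prove
a bound that saturates at order $n^2$, and a separate bound of order
$n\log(1/\eps)$. The latter uses nested regions, each protected by a hidden
direction, and is the nearest precedent for Sect.~\ref{sec:rand}. These results
concern Euclidean classes and objective error, and give no bound in terms of $\theta$.

Condition~\eqref{eq:defect} is related to fixed points of maximum-norm contractions.
Our quadratic upper bound adapts the balanced-pyramid method of Chen, Li and
Yannakakis~\cite{CLY}. Diakonikolas, Guzm\'an and Mart\'inez-Rubio~\cite{DGM} prove
an $\Omega(n\log(1/\eps)/\log n)$ bound for nonexpansive maps at high accuracy,
with an oracle that returns whole vectors.

Several general devices used below are classical. They are the resisting
oracle~\cite{NY}, adversaries for unimodal search~\cite{Kiefer}, smooth chains in
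which one group of variables hides the next~\cite{CDHS}, and hidden random blocks
of coordinates~\cite{BS}. Noisy binary search is analysed in~\cite{FRPU}.
An unavoidable, nearly logarithmic noise overhead is known in multiparty
communication~\cite{BEGH}; we use no reduction from that setting.

Section~\ref{sec:model} fixes the model and gives the upper bounds.
Section~\ref{sec:gates} builds the hard functions, and
Sects.~\ref{sec:det}--\ref{sec:noise} treat deterministic, randomised and noisy
queries. Proofs omitted from the main text are in the appendices.

\section{The model and two upper bounds}\label{sec:model}

\subsection{Notation and the oracles}
We write $\|\cdot\|$ for the maximum norm and $\log$ for the natural logarithm.
The letter $c$ without a subscript denotes positive absolute constants.
The class $\M(\theta)$ consists of the functions that are differentiable near $B$
and satisfy~\eqref{eq:defect} for some $z\in B$. A translation and a diagonal
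scaling reduce the weighted classes of~\cite{AGZG} to this one.

A value query returns $f(x)$ exactly. A comparison reports which of $f(x)$ and
$f(x')$ is larger, with either answer allowed at equality. An algorithm knows
$n,\theta,\eps$, queries adaptively in $B$ within a fixed budget, and succeeds if
its output is within $\eps$ of $z$. Let $\Nc$ and $\Nv$ be the least budgets of
deterministic algorithms that succeed on all of $\M(\theta)$. Let $\Rc$ and $\Rv$
be those of measurable randomised algorithms that succeed with probability at
least $2/3$ on each fixed $f\in\M(\theta)$.

Throughout, $\Psi(u)=1/(1+e^{-u})$, and $\chi$ is a nondecreasing $C^\infty$
function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

\subsection{Splitting and its alternative}
The first bound is the overlapping rule of~\cite{AGZG} with short one-sided probes.

\begin{proposition}[box splitting]\label{prop:split}
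For $0\le\theta<1$ and $0<\eps<1$, we have $\Nc\le n(K+1)$ and $\Nv\le(n+1)(K+1)$.
\end{proposition}
\begin{proof}
Suppose $z$ lies in a cube in $B$ with centre $x$ and radius $R$. Fix
$0<q<1-\theta$, and compare $f(x+qRe_i)$ with $f(x)$ for each $i$.
If $z_i>x_i+(\theta+q)R$, then~\eqref{eq:defect} gives $\partial_if<0$ on the whole
probe segment. If $z_i<x_i-(\theta+q)R$, it gives $\partial_if>0$. Either answer
thus excludes one of these cases. This leaves a subcube of radius $(\beta+q/2)R$,
at the cost of $n$ comparisons or $n+1$ values. For small $q$,
$\lfloor K\rfloor+1$ steps suffice.
\end{proof}

\begin{proposition}[a quadratic ceiling]\label{prop:ceiling}
For $0\le\theta<1$ and $0<\eps<1$,
\[
 \Nc\le2\Bigl\lceil2n^2\log\frac{90}{(1-\theta)^2\eps}\Bigr\rceil,
 \qquad \Nv\le2\Nc .
\]
\end{proposition}
At a balanced point in the sense of~\cite{CLY}, one comparison removes a fraction
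$1/(2n)$ of the candidate volume. A knockout among the probe points then finds one
near the target (Appendix~\ref{app:ceiling}). Only queries are counted here, not arithmetic.

\section{Gates and their smooth realisation}\label{sec:gates}

The half-space in the opening example is a region where the algorithm is known
to be far from the target. Inside such a region the function may lead to a false centre.

\begin{definition}[gates and guides]\label{def:chain}
A \emph{gate} is a set $G\subseteq\{1,\dots,n\}$ with a sign $\sigma_p\in\{-1,1\}$
and a threshold $a_p\in\R$ for each $p\in G$. Its \emph{margin} is
\[
 m(x)=\min_{p\in G}\sigma_p(x_p-a_p),
\]
with $m\equiv+\infty$ if $G$ is empty. A point \emph{passes} the gate if $m(x)>0$,
and is \emph{stopped} otherwise. For gates with margins $m_0,\dots,m_{T-1}$, the
\emph{stage} $t(x)$ is the index of the first gate that stops $x$, or $T$ if there is none.

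A \emph{guide of tolerance $e\ge0$} for a target $z$ is a $C^\infty$ function
$h:\R^n\to(0,1)$ such that $\partial_ih(x)(x_i-z_i)>0$ whenever $|x_i-z_i|>e$.
\end{definition}

The margin of a nonempty gate is $1$-Lipschitz in the maximum norm. In particular,
\begin{equation}\label{eq:far}
 \|x-z\|\ge m(z)-m(x).
\end{equation}

\begin{lemma}[gluing]\label{lem:glue}
For $t<T$, let $m_t(z)>d_t>0$, and let $h_t$ be a guide of tolerance $\theta d_t$.
Put $h_T(x)=\Psi(\|x-z\|_2^2)$ and
\[
 f^\circ(x)=h_{t(x)}(x)-t(x).
\]
For every real $\kappa$ with $0<\kappa\le\min_t(m_t(z)-d_t)$, there is
$f\in C^\infty(\R^n)$ that satisfies~\eqref{eq:defect} on all of $\R^n$ and equals
$f^\circ$ at every point having no margin in $(0,\kappa)$.
\end{lemma}
\begin{proof}
For gate $t$ let $\omega_t(x)=\prod_{p\in G}\chi(\sigma_p(x_p-a_p)/\kappa)$. Define
\[
 F_T=h_T-T,\qquad F_t=(1-\omega_t)(h_t-t)+\omega_tF_{t+1},\qquad f=F_0 .
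\]
We have $\omega_t=0$ where $m_t\le0$, and $\omega_t=1$ where $m_t\ge\kappa$.
This gives the stated agreement with $f^\circ$. Backward induction gives
$F_{t+1}<-t<h_t-t$.

The function $F_T$ satisfies~\eqref{eq:defect}. Assume that $F_{t+1}$ does, and let
$|x_i-z_i|>\theta\|x-z\|$. Multiply
\[
 \partial_iF_t=(1-\omega_t)\,\partial_ih_t+\omega_t\,\partial_iF_{t+1}
   -(h_t-t-F_{t+1})\,\partial_i\omega_t
\]
by $x_i-z_i$. If $\omega_t(x)<1$, then $m_t(x)<\kappa$, so $\|x-z\|>d_t$
by~\eqref{eq:far}. Hence $|x_i-z_i|>\theta d_t$, and the first term is positive.
If $\omega_t(x)>0$, the second term is positive. Finally, if
$\partial_i\omega_t(x)\ne0$, then $i\in G$, $\sigma_i\partial_i\omega_t(x)>0$ and
$\sigma_i(x_i-a_i)<\kappa<\sigma_i(z_i-a_i)$. So $\sigma_i(x_i-z_i)<0$, and the
third term is positive too. No term is negative, and at least one is positive.
\end{proof}

Because~\eqref{eq:defect} holds on $\R^n$, the lower bounds obtained from this
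lemma remain valid if queries outside $B$ are allowed.

\section{The sharp deterministic constant}\label{sec:det}

\begin{theorem}[optimality of box splitting]\label{th:det}
Let $n\ge2$, $0\le\theta<1$, $0<\eps\le1/2$ and $\mu=\log n/\sqrt{(1-\theta)n}$. Then
\[
 (1-15\mu)\,nK\le\Nc\le n(K+1),\qquad
 (1-15\mu)\,nK\le\Nv\le(n+1)(K+1).
\]
\end{theorem}

The adversary keeps a box of possible targets, and loses about a factor $\beta$ of
its volume per query. It chooses each gate \emph{after} seeing the queries which
that gate must stop. This spends only $O(\log n)$ coordinates per gate.

\subsection{One query, one cut}
Let $J=J_1\times\dots\times J_n$ be a product of nonempty open intervals.
A \emph{cut} at $(i,y)$ does nothing if $y\notin J_i$. Otherwise it replaces $J_i$
by one of $J_i\cap(-\infty,y)$ and $J_i\cap(y,\infty)$.

\begin{lemma}[a scalar answer needs one cut]\label{lem:cut}
Start from $J=\R^n$. A sequence of value queries, or a sequence of comparisons, can
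be answered online with at most one cut per query so that the following holds at all
times, whichever part is kept at each cut. For every $\tau\in J$, some $C^\infty$
function $h:\R^n\to(0,1)$ agrees with all answers given so far and satisfies
$\partial_ih(x)(x_i-\tau_i)>0$ whenever $x_i\ne\tau_i$.
\end{lemma}

The answers follow a lexicographic order, so a new point has to be ranked in only
one coordinate (Appendix~\ref{app:cut}). Such an $h$ is a guide of tolerance $e$
for every $z$ with $\|z-\tau\|\le e$.

\subsection{The adversary}
\begin{proof}[Proof of Theorem~\ref{th:det}]
The upper bounds are Proposition~\ref{prop:split}. For the lower bounds we may
assume $\mu<1/15$, which forces $n>100$. Put
\begin{gather*}
 \eta=(1-\theta)\mu,\qquad \lambda=-\log(1-\eta)\in[\eta,2\eta],\qquad
 L=\lfloor\log_2n\rfloor+2\le2\log n,\\
 R_t=(1-\eta)^t,\qquad d_t=(1-3\eta)R_t,\qquad T=\lfloor\log(1/\eps)/\lambda\rfloor .
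\end{gather*}
Thus $R_T\ge\eps$. Fix a deterministic algorithm with budget $N$ that always succeeds.

\emph{State.} The adversary works in phases $t=0,\dots,T-1$. It keeps nonempty open
intervals $I_1,\dots,I_n$, initially $(-1,1)$, which only shrink. Each phase $s$
starts its own copy of Lemma~\ref{lem:cut}, with intervals $J_{s,i}$, and ends by
creating gate $s$. During phase $t$ the invariants are
\begin{equation}\label{eq:inv}
 \begin{gathered}
 |I_i|\le2R_t,\qquad
 I_i\subseteq J_{s,i}+[-\theta d_s,\theta d_s]\quad(s\le t),\\
 m_s>d_s\ \text{ on }\ I_1\times\dots\times I_n\quad(s<t).
 \end{gathered}
\end{equation}

\emph{Answers.} Label a queried point by the first existing gate that stops it, or
by the current phase $t$ if there is none. A value query with label $s$ receives
the answer of copy $s$, minus $s$. Two points with the same label $s$ are compared
by copy $s$. If their labels differ, the point with the smaller label is declared
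to have the larger value.

Suppose copy $s$ requests a cut at $(i,y)$ with $y\in J_{s,i}$. If $y$ is at least
the midpoint of $I_i$, set
\[
 J_{s,i}\gets J_{s,i}\cap(-\infty,y),\qquad
 I_i\gets I_i\cap(-\infty,y+\theta d_s).
\]
Otherwise use the mirror image. This preserves~\eqref{eq:inv}. The new length of
$I_i$ is at least $\min\{|I_i|,|I_i|/2+\theta d_s\}$. Since $d_s\ge d_t$ and
$|I_i|\le2R_t$, a query shortens at most one interval, and keeps at least the fraction
\begin{equation}\label{eq:loss}
 \frac{1+\theta(1-3\eta)}2\ \ge\ \beta\Bigl(1-\frac{3\eta}2\Bigr)
\end{equation}
of it. The inequality uses $\theta\le\beta$.

\emph{End of a phase.} Call $I_i$ \emph{long} if $|I_i|>2R_{t+1}$. Phase $t$ ends as
soon as at most $L$ intervals are long, or $n$ queries have been made in it.
If it ends without a query, gate $t$ is empty. Otherwise at least $L$ intervals are
still long. Choose $L$ of them for the gate, with their midpoints as thresholds.

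At most $2n$ points carry label $t$ at this moment. Choose the signs one at a time,
each stopping at least half of those points not yet stopped. As $2^L>2n$, the gate
stops them all. Hence the label of every queried point equals its eventual stage.

For each gate coordinate $p$, replace $I_p$ by its end piece of relative length
$\eta$ on the side $\sigma_p$. On the new box the margin exceeds
$(1/2-\eta)\,2R_{t+1}>d_t$. Finally, trim every interval that is still long to length
$2R_{t+1}$. Then~\eqref{eq:inv} holds for phase $t+1$.

\emph{The algorithm must finish all $T$ phases.} Suppose it stops during phase
$t<T$, when more than $L$ intervals are long. Create gate $t$ as above, but do not
trim. Some interval still has length greater than $2R_{t+1}\ge2\eps$, so the box
contains a point $z$ at distance more than $\eps$ from the output. By~\eqref{eq:inv},
each copy $s\le t$ admits a centre $\tau_s$ with $\|\tau_s-z\|\le\theta d_s$.
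Lemma~\ref{lem:cut} supplies the corresponding guides. For small $\kappa$, no
queried point has a margin in $(0,\kappa)$. Lemma~\ref{lem:glue} then gives a
function in $\M(\theta)$ with target $z$ that reproduces every answer.
The algorithm fails on this function, a contradiction.

\emph{Volume count.} Closing a phase multiplies the volume of the box by at least
$\eta^L$ if at most $L$ intervals are long. Otherwise it multiplies it by at least
$\eta^L(1-\eta)^n$, and this happens at most $N/n$ times. After $T$ phases the
relative volume is at most $R_T^n$. By~\eqref{eq:loss} and
$(1-3\eta/2)(1-\eta)\ge e^{-5\eta}$,
\[
 (\beta e^{-5\eta})^N\eta^{LT}\le e^{-n\lambda T},
 \qquad\text{that is,}\qquad
 N\ge\frac{\lambda T\,\bigl(n-L\log(1/\eta)/\lambda\bigr)}{\log(1/\beta)+5\eta}.
\]
Now $\eta=\log^2n/(\mu n)\ge1/n$, so $L\log(1/\eta)/\lambda\le2\mu n$. Also
$\lambda T\ge\log(1/\eps)-2\eta\ge(1-3\mu)\log(1/\eps)$. Finally,
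$\log(1/\beta)\ge(1-\theta)/2$ gives $5\eta\le10\mu\log(1/\beta)$.
Together these yield $N\ge(1-15\mu)nK$.
\end{proof}

\section{Randomised algorithms and saturation}\label{sec:rand}

Against a randomised algorithm the function must be fixed before the run, so gates
cannot be chosen afterwards. We hide them instead.

\begin{theorem}[randomised lower bounds]\label{th:rand}
There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and
$0<\eps\le1/4$,
\begin{align*}
 \Rv&\ge c\,n\min\Bigl\{\frac1{\log(1/\theta)},\frac n{\log^2n}\Bigr\}\log\frac1\eps
   &&(0<\theta<1),\\
 \Rc&\ge c\,n\min\Bigl\{\frac1{1-\theta},\frac n{\log^2n}\Bigr\}\log\frac1\eps
   &&(0\le\theta<1).
\end{align*}
\end{theorem}

Since $\log(1/\theta)\le2(1-\theta)$ for $\theta\ge1/2$, the two upper bounds of
Sect.~\ref{sec:model} give the following description.

\begin{corollary}[two regimes]\label{cor:all}
Let $n\ge n_0$ and $0<\eps\le1/4$. Let $N$ be $\Nc$ or $\Rc$; if $\theta\ge1/2$, it may
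also be $\Nv$ or $\Rv$. If $(1-\theta)^{-1}\le n/\log^2n$, then
$N=\Theta\bigl(n(1-\theta)^{-1}\log(1/\eps)\bigr)$.
If $(1-\theta)^{-1}>n/\log^2n$ and $\eps\le1-\theta$, then
\[
 N=\Omega\Bigl(\frac{n^2}{\log^2n}\log\frac1\eps\Bigr)
 \qquad\text{and}\qquad
 N=O\Bigl(n^2\log\frac1\eps\Bigr).
\]
\end{corollary}

\subsection{A random chain of gates}
Fix a ratio $0<\rho<1$, a waiting time $D\ge1$, a gate size $L'$ and a length $T$.
From now on $R_t=\rho^t/2$. Let $g_0,\dots,g_{T-1}$ be independent standard Gaussian
vectors in $\R^n$, and let $\sigma_t=\sgn g_t$. We discard the null event that some
coordinate vanishes. Independently of these vectors, draw each $G_t$ in turn
uniformly among the $L'$-element subsets of
\[
 E_t=\{1,\dots,n\}\setminus\bigcup\{G_s:\ t-D<s<t,\ s\ge0\}.
\]
Starting from $c_0=0$, put
\[
 c_{t+1}=c_t+R_t\sum_{p\in G_t}\sigma_{t,p}e_p,\qquad z=c_T .
\]
Gate $t$ has coordinates $G_t$, signs $\sigma_{t,p}$ and thresholds $c_{t,p}$.
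The waiting time ensures that later moves of a gate coordinate are much shorter
than its current move.

\begin{lemma}[choice of parameters]\label{lem:param}
Let $n\ge3$, $0<\theta<1$, $0<\eps\le1/4$, and let $L$ be an integer with
$2\le L\le n/(18\log n)$. One can choose $\rho,D,L',T$ and numbers $0<d<1$ and
$0<\alpha_1<\alpha_2$ such that
\begin{equation}\label{eq:T}
 T\ge c\min\Bigl\{\frac1{\log(1/\theta)},\frac n{L\log n}\Bigr\}\log\frac1\eps ,
\end{equation}
every outcome has $z\in B$, and the following hold for all $t<T$ with $d_t=dR_t$:
\begin{enumerate}
\item[(i)] $|E_t|\ge n/2$ and $L\le L'\le|E_t|$;
\item[(ii)] $m_t(z)\ge\frac{1+d}2R_t>d_t>\eps$;
\item[(iii)] $\|c_t+\alpha R_t\sigma_t-z\|\le\theta d_t$ for all
$\alpha\in[\alpha_1,\alpha_2]$.
\end{enumerate}
\end{lemma}
The parameters are listed in Appendix~\ref{app:rand}. By~(iii), the false centre
may be displaced in \emph{every} coordinate, although only those in $G_t$ move
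towards the target by design.

\subsection{The cost of a gate}
Consider an \emph{ideal oracle} whose answer at a point $x$ of stage $s$ depends
only on $x$, $s$, $c_s$, on $g_s$ if $s<T$, and on randomness independent of the chain.
Regard the output as one more queried point. In the \emph{run blocked at $t$}, every
point that passes gates $0,\dots,t-1$ is answered as if its stage were $t$.
Let $x^{t,1},\dots,x^{t,k}$ be the first $k$ such points, padded with $c_t$ if
necessary. This run makes no use of $G_t$.

\begin{lemma}[gate costs add]\label{lem:add}
Suppose that, for every $t<T$, the probability that one of
$x^{t,1},\dots,x^{t,k}$ passes gate $t$ is at most $1/10$. If the algorithm makes
fewer than $kT/2$ queries, it succeeds against the ideal oracle with probability
at most $1/5$.
\end{lemma}
\begin{proof}
Let $A_t$ be the event that, in the ideal run, some point of stage greater than $t$
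is preceded by fewer than $k$ points of stage $t$. The ideal and blocked runs
coincide until a point of stage greater than $t$ is submitted. Hence
$\Prob(A_t)\le1/10$. By~\eqref{eq:far} and~(ii), a successful output has stage $T$.
Fewer than $T/2$ stages receive $k$ or more queries, so success implies that more
than $T/2$ of the events $A_t$ occur. Markov's inequality gives the claim.
\end{proof}

This count allows a single query to pass several gates. For exact values we also
need the following estimate, proved in Appendix~\ref{app:rand}.

\begin{lemma}[few measurements leave many signs wrong]\label{lem:gauss}
Let $g$ be standard Gaussian in $\R^\ell$, and let $k\le\ell/100$. Suppose
$s\in\{-1,1\}^\ell$ is computed from fewer than $k$ exact, adaptively chosen linear
measurements of $g$. With probability at least $1-3e^{-\ell/200}$, the vectors $s$
and $\sgn g$ differ in at least $\ell/25$ coordinates.
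\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:rand}]
Use Lemma~\ref{lem:param} with $L=\lceil50\log n\rceil$. Choose $V,W\in C^\infty(\R)$
as follows: $V'>0$ on $(-\alpha_2,\alpha_2)$ and $V'=0$ elsewhere; $W'=0$ on
$[-\alpha_1,\alpha_1]$ and $uW'(u)>0$ elsewhere. Define
\[
 h_t(x)=\Psi\Bigl(\sum_{i=1}^n\bigl[W(u_i)-g_{t,i}V(u_i)\bigr]\Bigr),
 \qquad u=\frac{x-c_t}{R_t}.
\]
Then $\sigma_{t,i}\partial_ih_t(x)$ is negative if $\sigma_{t,i}u_i\le\alpha_1$, and
positive if $\sigma_{t,i}u_i\ge\alpha_2$. By~(iii), the first case holds when
$\sigma_{t,i}(x_i-z_i)<-\theta d_t$, and the second when
$\sigma_{t,i}(x_i-z_i)>\theta d_t$. So $h_t$ is a guide of tolerance $\theta d_t$.
The ideal oracle returns $f^\circ$ from Lemma~\ref{lem:glue}.

Put $k=\lfloor n/200\rfloor$ and fix $t$. Condition on the algorithm's seed, on
$(g_s,G_s)$ for $s<t$, and on the coordinates of $g_t$ outside $E_t$. A value of
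$h_t$ is now equivalent to one linear measurement of the remaining $|E_t|\ge n/2$
Gaussians. For each $j\le k$, apply Lemma~\ref{lem:gauss} to the signs of
$x^{t,j}-c_t$ on $E_t$, counting zero as positive. Outside an event of probability
$3e^{-n/400}$, a fraction at least $1/25$ of them differ from $\sigma_t$.
The point passes gate $t$ only if the independent uniform set $G_t$ avoids all these
coordinates. This has probability at most $(24/25)^L\le n^{-2}$. For large $n$ we have
$k(3e^{-n/400}+n^{-2})\le1/10$, so Lemma~\ref{lem:add} applies.

The ideal run is finite and does not depend on $\kappa$. Hence the probability that
it meets a margin in $(0,\kappa)$ tends to zero with $\kappa$. Fix
$\kappa\le(1-d)R_T/2$ for which this probability is at most $1/10$, and replace
$f^\circ$ by the smooth function of Lemma~\ref{lem:glue}. An algorithm with fewer
than $kT/2$ values succeeds on this random member of $\M(\theta)$ with probability
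at most $3/10$. Thus $\Rv\ge kT/2$, and~\eqref{eq:T} gives the first bound.

Two values simulate a comparison, which gives the second bound for $\theta\ge1/2$.
For $\theta<1/2$ it follows from~\eqref{eq:old}, because spherical quadratics belong
to every $\M(\theta)$.
\end{proof}

\section{Noisy signs and the price of voting}\label{sec:noise}

A noisy sign query at $x\in B$ returns all $n$ signs of $\nabla f(x)$, with zero
counted as positive. Each sign is flipped with probability $1/2-\gamma$,
independently across coordinates and queries. Put $I_\gamma=-\log(1-4\gamma^2)$.
For $\gamma\le1/4$ we have $4\gamma^2\le I_\gamma\le8\gamma^2$.

Combining the overlapping rule with the majority vote of~\cite[Sect.~6]{AGZG} gives
success probability $2/3$ with $O(\gamma^{-2}K\log(nK))$ queries when $\eps\le1/4$.
Indeed, Hoeffding's inequality and a union bound make all $n\lceil K\rceil$ majorities
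correct with that probability.

At $\theta=0$ one can do better. For fixed noise, binary search among $M$ positions
with failure probability $\delta$ takes $O(\log(M/\delta))$ queries~\cite{FRPU}.
Running one search in each coordinate simultaneously, with $\delta=1/(3n)$, costs
$O(\log n+\log(1/\eps))$ sign vectors. A positive defect removes this possibility.

\begin{theorem}[the factor $\log n$ is necessary]\label{th:noise}
There are absolute constants $c>0$ and $n_0$ with the following property. Let
$n\ge n_0$, $0<\theta\le1-n^{-1/2}$, $0<\eps\le1/4$ and $1/n\le\gamma<1/2$.
Any randomised algorithm that succeeds with probability at least $2/3$ on every
strongly convex $C^\infty$ function in $\M(\theta)$ needs at least
\[
 c\,\frac{\log n}{I_\gamma}\cdot\frac{\log(1/\eps)}{\log(1/\theta)}
\]
noisy sign queries.
\end{theorem}

In this range, voting is therefore optimal up to a constant when $\theta$ is bounded
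away from zero, $\gamma\le1/4$ and $K$ is at most polynomial in $n$. For fixed $\gamma$
and $\eps=1/n$, the complexity is $O(\log n)$ at $\theta=0$ and $\Theta(\log^2n)$ at
every fixed $\theta\in(0,1)$.

The coordinates can no longer be searched separately, because one lagging coordinate
widens the uncertain band of all the others. The proof in Appendix~\ref{app:noise}
uses gates with at least $n^{1/3}$ coordinates, all of whose signs must be decoded
correctly. A sign oracle does not reveal magnitudes, and this permits a convex realisation.

\section{Discussion and conclusions}

In the high-dimensional range of Theorem~\ref{th:det}, keeping a single box and never
reconsidering a decision loses nothing to first order among deterministic methods.
Exact values are then worth no more than comparisons. A substantially better
guarantee requires a smaller function class, a richer oracle, or a defect within about
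$\log^2n/n$ of one. Three questions are not settled here.

\paragraph{The saturated regime.}
Corollary~\ref{cor:all} leaves a factor $\log^2n$. One logarithm is the size of a gate,
and the other is the time before a gate coordinate can be reused. We also have no lower
bound matching the term $n^2\log(1/(1-\theta))$ of Proposition~\ref{prop:ceiling} at
coarse accuracy.

\paragraph{The randomised constant.}
Theorem~\ref{th:rand} determines an order of growth, not a leading constant.
Its bound for exact values also degenerates as $\theta\to0$.

\paragraph{Values under convexity.}
A quadratic is determined by $(n+1)(n+2)/2$ values, so our value bounds cannot hold
for quadratics at all accuracies. Whether they hold for general convex members of
$\M(\theta)$ remains open.

\appendix

\section{The quadratic ceiling}\label{app:ceiling}
\subsection*{Proof of Proposition~\ref{prop:ceiling}}
A \emph{probe} of length $r\le1$ at $(x,i)$, with $x\in B$, compares the ends of a
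segment of length $r$ in direction $e_i$ that contains $x$ and lies in $B$. Let $s=1$
if the upper end is reported to have the larger value, and $s=-1$ otherwise.
The probe \emph{rejects} the pyramid $\{y:s(y_i-x_i)=\|y-x\|\}$. We claim that
\begin{equation}\label{eq:reject}
 y\text{ is rejected and }\|y-z\|\le r
 \quad\Longrightarrow\quad \|y-x\|<\frac{4r}{1-\theta}.
\end{equation}
Otherwise, with $M=\|y-x\|$, every $x'$ on the segment satisfies
\[
 s(z_i-x'_i)\ge M-2r>\theta(M+2r)\ge\theta\|x'-z\| .
\]
Then $s\,\partial_if<0$ along the segment, contrary to the answer.

Put $r_1=(1-\theta)\eps/9$ and $r_2=(1-\theta)r_1/5$. Start with $S=B$ and repeat
the following step. Let $x$ minimise $\int_S\|x-y\|\,dy$ over $\R^n$. We may take
$x\in B$, since clipping $x$ to $B$ increases none of these distances. The integrand
is Lipschitz in $x$, and differentiable at $x$ for almost every $y$, so we may
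differentiate under the integral. Stationarity says that, for each $i$, the two
opposite pyramids at $x$ contain equal volumes of $S$. This is the balanced point
of~\cite{CLY}. For some $i$, both contain at least a fraction $1/(2n)$ of $S$.
Probe at $(x,i)$ with length $r_2$, and delete the rejected pyramid from $S$.

After $k=\lceil2n^2\log(2/r_2)\rceil$ steps, $S$ has volume less than $r_2^n$.
So some point of $B$ within $r_2$ of $z$ has been rejected. By~\eqref{eq:reject},
one of the $k$ probe points is within $5r_2/(1-\theta)=r_1$ of $z$.

Now list the probe points. While two listed points are at least $8r_1/(1-\theta)$
apart, probe at their midpoint with length $r_1$, in a coordinate attaining their
distance. Exactly one of the two is rejected; delete it. By~\eqref{eq:reject}, no
point within $r_1$ of $z$ is deleted. After fewer than $k$ further comparisons, every
survivor is within $9r_1/(1-\theta)=\eps$ of $z$. Finally, two values simulate each
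comparison.\qed

\section{Lexicographic answers and interpolation}\label{app:cut}
\subsection*{Proof of Lemma~\ref{lem:cut}}
Write $x\preceq_\tau x'$ if each $x_i$ lies in the closed segment joining $\tau_i$ and
$x'_i$. We use the same notation for scalars. We first give answers that, for every
$\tau\in J$, come from distinct values in $(0,1)$ that respect $\preceq_\tau$ on the
queried points. We then interpolate these values.

\emph{Comparisons.} Equal points may receive either answer. For $x\ne x'$, let $i$ be
the first coordinate in which they differ, and cut at $(i,(x_i+x'_i)/2)$. Afterwards
the same one of $x_i,x'_i$ is strictly closer to every $\tau_i\in J_i$. Declare that
point to have the smaller value.

Given $\tau\in J$, order the $i$-th axis by distance from $\tau_i$, breaking ties
from left to right, and order $\R^n$ lexicographically. This total order extends
$\preceq_\tau$ and agrees with all answers. Assign values in $(0,1)$ to the queried
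points accordingly.

\emph{Values.} For a prefix $u\in\R^{i-1}$, let $Y_u$ be the set of $i$-th coordinates
of the queried points that begin with $u$. We keep a total ranking of each $Y_u$ that
extends $\preceq_{\tau_i}$ for all $\tau_i\in J_i$. Two queried points are ordered by
the ranking at their first differing coordinate. This is a total order, and it extends
$\preceq_\tau$ for all $\tau\in J$.

A repeated point receives its earlier value. For a new point $x$, take the least $i$
such that $x_i\notin Y_u$, where $u=(x_1,\dots,x_{i-1})$, and cut at $(i,x_i)$.
By symmetry, suppose that now $J_i\subseteq(-\infty,x_i)$. Let $y^+$ be the numerically
smallest element of $Y_u$ exceeding $x_i$. Rank $x_i$ immediately below $y^+$, or at
the top if $y^+$ does not exist.

For $\tau_i\in J_i$, the elements comparable with $x_i$ are those $y>x_i$ and those in
$[\tau_i,x_i)$. The former satisfy $y^+\preceq_{\tau_i}y$, so they rank above $x_i$.
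The latter rank below $y^+$ when it exists, so in either case they rank below $x_i$.
The ranking therefore remains valid. Longer prefixes of $x$ are new, and their sets
are singletons. The order of the earlier points is unchanged, so $x$ can be given a new
value in $(0,1)$ that matches its position.

\emph{Interpolation.} Fix $\tau\in J$, and list the queried points as $x^1,\dots,x^M$
with values $v_1<\dots<v_M$. Then $x^j\preceq_\tau x^k$ implies $j\le k$. Let $\kappa>0$
be smaller than all nonzero numbers $|x_i^j-\tau_i|$ and $|x_i^j-x_i^k|$. Put
\[
 u_j(x)=\prod_{i:\,x^j_i\ne\tau_i}
 \chi\Bigl(1+\frac{\sgn(x^j_i-\tau_i)\,(x_i-x^j_i)}\kappa\Bigr),
 \qquad U_j=1-\prod_{l\ge j}(1-u_l).
\]
The $i$-th factor of $u_j$ varies only where $x_i-\tau_i$ has the sign of
$x_i^j-\tau_i$. Hence $\partial_iu_j(x)(x_i-\tau_i)\ge0$, and the same holds for $U_j$.
Moreover, $u_j(x^k)$ is $1$ if $x^j\preceq_\tau x^k$, and $0$ otherwise. So $U_j(x^k)$
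is $1$ for $k\ge j$, and $0$ for $k<j$.

For small $\nu>0$, the numbers $y_j=\Psi^{-1}(v_j)-\nu\|x^j-\tau\|_2^2$ are strictly
increasing. Then
\[
 h(x)=\Psi\Bigl(\nu\|x-\tau\|_2^2+y_1+\sum_{j=2}^M(y_j-y_{j-1})U_j(x)\Bigr)
\]
has the required values and strict derivative signs. If no point has been queried, take
$h(x)=\Psi(\|x-\tau\|_2^2)$.\qed

\section{The random chain}\label{app:rand}
\subsection*{Proof of Lemma~\ref{lem:param}}
Two gates containing the same coordinate are at least $D$ steps apart. Let
$\zeta\ge\rho^D/(1-\rho^D)$, fix $t$, and put $y_i=\sigma_{t,i}(z_i-c_{t,i})/R_t$.
Summing geometric series gives
\begin{equation}\label{eq:y}
 |y_i-1|\le\zeta\quad(i\in G_t),\qquad
 |y_i|\le\rho+\zeta\quad(i\notin G_t),\qquad
 \|z\|\le\frac{1+\zeta}2 .
\end{equation}
In both cases below $0<\zeta\le1/7$. We take $d=1-2\zeta>2/3$, and let $T$ be the number
of integers $t\ge0$ with $\rho^t\ge3\eps$. Then $z\in B$, and
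$m_t(z)\ge(1-\zeta)R_t>d_t>\rho^t/3\ge\eps$ for $t<T$. This is~(ii).
Assertion~(iii) says that $|\alpha-y_i|\le\theta d$ for all $i$.

\emph{Case $\theta\le17/18$.} Take
\[
 \rho=\theta/8,\quad D=1,\quad L'=n,\quad \zeta=\theta/7,\quad
 [\alpha_1,\alpha_2]=[1-\zeta,1+\zeta].
\]
Then $\rho/(1-\rho)\le\zeta$ and $G_t=E_t=\{1,\dots,n\}$. By~\eqref{eq:y},
$|\alpha-y_i|\le2\theta/7\le\theta d$. Also $\log(1/\rho)=O(\log(1/\theta))$.

\emph{Case $\theta>17/18$.} Put $\zeta=\max\{1-\theta,L\log n/n\}\le1/18$, and take
\[
 \rho=1-9\zeta,\quad D=\Bigl\lceil\frac{\log n}{9\zeta}\Bigr\rceil,\quad L'=L,\quad
 [\alpha_1,\alpha_2]=[4\zeta,5\zeta].
\]
Then $\rho^D\le1/n$, so $\rho^D/(1-\rho^D)\le2/n\le\zeta$. At most $(D-1)L\le n/9$
coordinates lie outside $E_t$, which gives~(i). By~\eqref{eq:y},
\[
 |\alpha-y_i|\le1+\zeta-4\zeta\quad(i\in G_t),\qquad
 |\alpha-y_i|\le5\zeta+\rho+\zeta\quad(i\notin G_t).
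\]
Both right-hand sides equal $1-3\zeta$, and $1-3\zeta\le(1-\zeta)(1-2\zeta)\le\theta d$.
Also $\log(1/\rho)\le18\zeta\le18\max\{\log(1/\theta),L\log n/n\}$.

In either case, $\eps\le1/4$ gives
\[
 T\ge\frac{\log(1/(3\eps))}{\log(1/\rho)}\ge\frac{\log(1/\eps)}{5\log(1/\rho)},
\]
and~\eqref{eq:T} follows.\qed

\subsection*{Proof of Lemma~\ref{lem:gauss}}
Orthonormalise the measurement vectors and then $s$, in this order. Replace dependent or
missing vectors by new orthogonal unit vectors. This gives orthonormal $v_1,\dots,v_k$
whose span contains $s$, with each $v_j$ determined by the products
$\langle v_l,g\rangle$ for $l<j$. By rotation invariance and induction, the $k$ products
are independent standard Gaussians. Let $Z$ be their Euclidean norm. Then
$\langle s,g\rangle\le\sqrt\ell\,Z$.

A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with
probability at most $e^{-u^2/2}$ \cite[Theorem~5.6]{BLM}. Apply this with
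$u=\sqrt\ell/10$ to $Z$, $\|g\|_2$ and $-\|g\|_1/\sqrt\ell$. Their means are at most
$\sqrt\ell/10$, $\sqrt\ell$ and $-0.79\sqrt\ell$. So, with probability at least
$1-3e^{-\ell/200}$,
\[
 \langle s,g\rangle\le0.2\,\ell,\qquad \|g\|_2\le1.1\sqrt\ell,\qquad \|g\|_1\ge0.69\,\ell .
\]
If fewer than $\ell/25$ signs were wrong on this event, the Cauchy--Schwarz inequality
would give $\langle s,g\rangle\ge\|g\|_1-2\sqrt{\ell/25}\,\|g\|_2\ge0.25\,\ell$,
a contradiction.\qed

\section{Noisy signs and a convex realisation}\label{app:noise}
\subsection*{Proof of Theorem~\ref{th:noise}}
Use Lemma~\ref{lem:param} with $L=\lceil n^{1/3}\rceil$. For large $n$ we have
$1/\log(1/\theta)\le\sqrt n\le n/(L\log n)$, so $T\ge c\log(1/\eps)/\log(1/\theta)$.
Draw $\alpha$ uniformly from $[\alpha_1,\alpha_2]$, independently of the chain. Put
$\tau_t=c_t+\alpha R_t\sigma_t$ for $t<T$, and $\tau_T=z$. At a point of stage $t$, the
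ideal oracle returns the noisy signs of $x-\tau_t$.

\emph{The cost of a gate.} Let $k=1+\lfloor\log n/(6I_\gamma)\rfloor$ and fix $t$.
Condition on the seed, on $\alpha$, on $(g_s,G_s)$ for $s<t$, on $G_t$, and on the signs
$\sigma_{t,i}$ with $i\notin G_t$. In the blocked run, the noiseless answer in a coordinate
$p\in G_t$ is either a known constant or $-\sigma_{t,p}$. Hence each $x^{t,j}$ with $j\le k$
can be simulated from $k-1$ independent noisy copies of every $\sigma_{t,p}$, together with
independent randomness.

Passing gate $t$ requires guessing all these signs. They are conditionally independent
given the copies, so the best guess is made coordinatewise. It succeeds with probability
$(1-\pi)^{|G_t|}$, where $\pi$ is the least error probability for one sign. If $P$ and $Q$
are the two laws of its $k-1$ copies, the Cauchy--Schwarz inequality gives Le Cam's bound
\[
 \pi=\frac12\sum\min\{P,Q\}\ge\frac14\Bigl(\sum\sqrt{PQ}\Bigr)^2
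 =\frac14(1-4\gamma^2)^{k-1}\ge\frac14n^{-1/6}.
\]
Thus one of the $k$ points passes with probability at most $k\exp(-n^{1/6}/4)$.
Since $\gamma\ge1/n$ gives $k\le1+n^2\log n$, this is at most $1/10$ for large $n$.
By Lemma~\ref{lem:add}, fewer than $kT/2$ queries give success probability at most $1/5$
against the ideal oracle.

\emph{A convex function with these signs.} We use the flat ramp of~\cite[Sect.~3.2]{AGZG}:
$\psi(u)=\int_0^ue^{-1/v}\,dv$ for $u>0$, and $\psi(u)=0$ otherwise. It is convex,
nondecreasing and $C^\infty$. For $0<\kappa\le R_T\min\{\alpha_1,(1-d)/2\}$ and $\nu>0$, put
\begin{gather*}
 \Phi_t(x)=\frac{\|x-\tau_t\|_2^2}{9n}-1
  +\frac1{\psi(1)}\sum_{p\in G_t}
   \psi\Bigl(1-\frac{\sigma_{t,p}(x_p-c_{t,p})}\kappa\Bigr),\\
 f(x)=\sum_{t<T}\nu^t\psi(\Phi_t(x))+\nu^T\|x-z\|_2^2 .
\end{gather*}
The function $f$ is strongly convex and $C^\infty$. For $x\in B$, the functions $\Phi_t$
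have three properties.
\begin{enumerate}
\item[(a)] If $m_t(x)\ge\kappa$, then $\Phi_t(x)<0$. Indeed, the sum vanishes, and
$\|x-\tau_t\|<3$ by~(iii).
\item[(b)] If $m_t(x)\le0$, then $\Phi_t(x)>0$. Indeed, one summand is at least $\psi(1)$,
and $x\ne\tau_t$ because $\tau_t$ passes the gate.
\item[(c)] The sign of $\partial_i\Phi_t(x)$ is that of $x_i-\tau_{t,i}$. The sum contributes
only if $i\in G_t$ and $\sigma_{t,i}(x_i-c_{t,i})<\kappa\le\alpha R_t$. In that case its
contribution and $x_i-\tau_{t,i}$ both have sign $-\sigma_{t,i}$.
\end{enumerate}
Suppose term $t$ of $f$ has a nonzero gradient at $x$. Then $m_t(x)<\kappa$ by~(a), so
$\|x-z\|>d_t$ by~\eqref{eq:far}. If $|x_i-z_i|>\theta\|x-z\|$, then~(iii) shows that
$x_i-\tau_{t,i}$ and $x_i-z_i$ have the same sign. By~(c), no term has the wrong sign in
coordinate $i$, and the last term has strictly the correct one. Thus $f\in\M(\theta)$ with
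target $z$.

It remains to compare the two oracles, using the same noise in both runs. For a fixed seed
the algorithm has finitely many possible query points, because the answers form a finite
set. As $\alpha$ is continuously distributed, almost surely none of these points has
$x_i=\tau_{t,i}$ for any $i$ and any $t<T$. Take such a point, of stage $t$ and with no margin
in $(0,\kappa)$. The terms before $t$ have zero gradient by~(a). By~(b) and~(c), the signs of
$\nabla f(x)$ equal those of $x-\tau_t$ for all small enough $\nu$. For $t=T$ this holds for
every $\nu$.

The ideal run depends on neither $\kappa$ nor $\nu$. Choosing first $\kappa$ and then $\nu$
small makes the two runs coincide with probability at least $9/10$. An algorithm with fewer
than $kT/2$ queries therefore succeeds on the random function $f$ with probability at most
$3/10$. Since $k\ge\log n/(6I_\gamma)$, the theorem follows.\qed

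\end{document}
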